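\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\BP}{\hat{\beta}^{\ell_1}}
\newcommand{\LZ}{\hat{\beta}^{\mathrm{lass0}(0,1)}}
\newcommand{\comp}[1]{\overline{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{\bf Sign recovery by Lasso-Zero: a shorter way to the needles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear model $y = X\beta^0 + \epsilon$, the signs of a sparse vector $\beta^0$ can be estimated by thresholding the basis pursuit solution. Descloux and Sardy proved that this succeeds under the stable null space property with constant $\rho$, provided the nonzero coefficients exceed $2(3+\rho)/(1-\rho)$ times the smallest $\ell_1$-norm of a vector fitting the noise. We give a simpler proof, which dispenses with the stability bound for basis pursuit and rests on one linear inequality in one unknown. The steps we remove are also those where the constant was lost: the new proof yields $(1+3\rho)/(1-\rho)$, and a design of size $2 \times 3$ shows that this value is optimal for every $\rho$.
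\end{abstract}

\section{Introduction}

\subsection{Sign recovery in the linear model}
Suppose that we observe
\begin{equation} \label{model}
y = X\beta^0 + \epsilon,
\end{equation}
where $X \in \R^{n \times p}$ is known, $\epsilon \in \R^n$ is noise and $\beta^0 \in \R^p$ has a small support $S^0 := \{j \mid \beta^0_j \neq 0\}$. We wish to know which coefficients of $\beta^0$ are positive, negative or zero. Without noise, a standard tool is basis pursuit (BP) \citep{chen2001}, which associates with a response $z \in \R^n$ a solution $\BP(z)$ of
\begin{equation} \label{bp}
\min_{\beta \in \R^p} \norm{\beta}_1 \quad \text{s.t.} \quad X\beta = z.
\end{equation}
With noise, $\BP(y)$ typically has spurious nonzero entries, which one may try to remove by thresholding. The Lasso-Zero estimator of \citet{descloux2018} is built on this idea. Their main theorem says that under the stable null space property with constant $\rho \in (0,1)$, some threshold recovers all the signs of $\beta^0$ as soon as
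\begin{equation} \label{old_betamin}
\beta^0_{\min} := \min_{j \in S^0} \abs{\beta^0_j} > C_\rho \norm{\BP(\epsilon)}_1,
\qquad C_\rho := \frac{2(3+\rho)}{1-\rho}.
\end{equation}

\subsection{Approach and contribution}
The vector $u = \beta^0 + \BP(\epsilon)$ fits $y$ exactly. The known argument first proves that BP approximately recovers $u$, in the sense of the stability bound
\begin{equation} \label{stability}
\norm{\BP(y) - u}_1 \leq \frac{2(1+\rho)}{1-\rho} \norm{\BP(\epsilon)}_1,
\end{equation}
and then passes from $u$ back to $\beta^0$. Outside $S^0$ this is a detour. Thresholding needs the entries of $\BP(y)$ to be close to zero there, and their distance to the entries of $u$ is of no interest.

We therefore keep track of a single number, the $\ell_1$-distance $a$ between $\BP(y)$ and $u$ \emph{on the support}. Whatever the design, this number and the noise control both the growth of the null coefficients and the shrinkage of the others. The null space property is needed only once, to give
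\[
a \leq \rho \bigl(a + 2\norm{\BP(\epsilon)}_1\bigr).
\]
The resulting proof uses no lemma and no outside result. It also replaces $C_\rho$ by the best possible constant, which is between two and six times smaller.

\subsection{Related work}
Thresholded BP was studied by \citet{saligrama2011} for Gaussian designs. The device of writing the noise as the image of a coefficient vector appears in their work, in \citet{wojtaszczyk2010} and in \citet[Section IX]{xu2010}. We take it, together with the vector $u$, from \citet{descloux2018}. Splitting the inequality $\norm{\BP(y)}_1 \leq \norm{u}_1$ along a support and its complement is classical as well \citep{donoho2001, candes2006}.

Bounds of the type~(\ref{stability}) belong to the theory of instance optimality; see \citet{cohen2009} and \citet[Section 4.2]{foucart2013}. The shortest derivation of~(\ref{stability}) that we know is that of \citet[Theorem 2]{xu2010}, and we include it in our comparison. These authors also consider separate estimates on and off the support, and they use a one-dimensional kernel to show that their stability bound is tight. Our example is of the same kind. Finally, \citet{tardivel2018} obtain sign recovery under a weaker identifiability condition when the nonzero coefficients tend to infinity, which does not give an explicit condition such as~(\ref{old_betamin}). \citet{descloux2022} extend the theory to sparse corruptions.

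\subsection{Plan of the paper}
Section~\ref{sec:estimator} recalls the estimator. Section~\ref{sec:theory} states the theorem (Section~\ref{sec:main}), compares its proof with the earlier ones (Section~\ref{sec:comparison}) and shows that its constant is optimal (Section~\ref{sec:sharp}). Section~\ref{sec:discussion} draws some consequences, and the appendix contains the proof of the theorem.

\vspace{1em}
\textbf{Notation:} The complement of $S \subset \{1, \ldots, p\}$ is $\comp{S}$, and $\beta_S$ is the restriction of $\beta \in \R^p$ to $S$. We write $\beta \overset{\mathrm{s}}{=} \beta'$ when $\sign(\beta_j) = \sign(\beta'_j)$ for all $j$, with $\sign(0) = 0$. If $S^0$ is empty, then $\beta^0_{\min} = +\infty$.

\section{Thresholded basis pursuit} \label{sec:estimator}
In general, Lasso-Zero appends $q$ random columns to $X$, solves BP, repeats this $M$ times and thresholds the componentwise median. The theorem of \citet{descloux2018} concerns the case $(q, M) = (0, 1)$, which is the following estimator.

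\begin{defn} \label{def:estimator}
For $\tau \geq 0$, let $\eta_\tau : \R \to \R$ be any function that vanishes on $[-\tau, \tau]$ and preserves the sign outside this interval. Then
\[
\LZ_{\tau, j} := \eta_\tau\bigl(\BP_j(y)\bigr), \qquad j = 1, \ldots, p.
\]
\end{defn}

When $\rank X = n$, problem~(\ref{bp}) has a solution for every $z$. Uniqueness is not assumed: $\BP(y)$ and $\BP(\epsilon)$ stand for arbitrary minimizers. The noise $\epsilon$ is an arbitrary vector, possibly zero.

\section{Theoretical results} \label{sec:theory}

\subsection{Sign recovery under the stable null space property} \label{sec:main}
The matrix $X$ has the \emph{stable null space property} relative to $S^0$, with constant $\rho \in (0,1)$, if
\begin{equation} \label{snsp}
\norm{v_{S^0}}_1 \leq \rho \norm{v_{\comp{S^0}}}_1 \quad \text{whenever } Xv = 0.
\end{equation}

\begin{theorem} \label{thm:main}
In model~(\ref{model}), let $X$ have rank $n$ and satisfy~(\ref{snsp}) with $\rho \in (0,1)$. If
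\begin{equation} \label{betamin}
\beta^0_{\min} > K_\rho \norm{\BP(\epsilon)}_1,
\qquad K_\rho := \frac{1+3\rho}{1-\rho},
\end{equation}
then $\LZ_\tau \overset{\mathrm{s}}{=} \beta^0$ for some $\tau > 0$.
\end{theorem}

We prove this in Appendix~\ref{app:proof}. Since $K_\rho < C_\rho$, condition~(\ref{old_betamin}) implies~(\ref{betamin}). The other assumptions and the conclusion are unchanged, so Theorem~\ref{thm:main} contains Theorem~1 of \citet{descloux2018}.

\subsection{Comparison with the earlier proofs} \label{sec:comparison}
Let $v = \BP(y) - u$. The earlier route starts from the minimality of $\BP(y)$, which gives $\norm{v_{\comp{S^0}}}_1 \leq \norm{v_{S^0}}_1 + 2\norm{\BP(\epsilon)}_1$. It then takes two further steps before choosing a threshold.
\begin{enumerate}
\item It bounds the whole of $v$, which is~(\ref{stability}). For this, \citet{descloux2018} apply~(\ref{snsp}) twice, in a separate lemma. \citet{xu2010} are quicker, because they use~(\ref{snsp}) in the rearranged form $\norm{v_{\comp{S^0}}}_1 - \norm{v_{S^0}}_1 \geq \frac{1-\rho}{1+\rho}\norm{v}_1$.
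\item It adds $\BP(\epsilon)$ back to $v$ in all $p$ coordinates, to obtain a uniform bound on the entries of $\BP(y) - \beta^0$.
\end{enumerate}
Our proof has no counterpart of the first step, since it applies~(\ref{snsp}) once, as stated, and never estimates $\norm{v}_1$. It performs the second step only on $S^0$, because its opening inequality already bounds the null coefficients. The ingredients, namely minimality, the triangle inequality and~(\ref{snsp}), are those of the earlier proofs, which were already elementary. The simplification consists in removing the intermediate result.

The effect can be read in the identity
\[
C_\rho = 2(K_\rho + 2).
\]
The term $+2$ is the cost of subtracting $\BP(\epsilon)$ outside $S^0$ and adding it back. The factor $2$ is the cost of charging the total error both to a null coefficient and to a nonzero one.

\subsection{Optimality of the constant} \label{sec:sharp}
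The next result plays no part in the proof of Theorem~\ref{thm:main}. It shows that no argument can give a smaller constant.

\begin{prop} \label{prop:sharp}
Let $\rho \in (0,1)$ and $K < K_\rho$. There are $X \in \R^{2 \times 3}$ of rank $2$, $\beta^0$ and $\epsilon$ such that~(\ref{snsp}) holds, $\BP(y)$ and $\BP(\epsilon)$ are unique and $\beta^0_{\min} > K\norm{\BP(\epsilon)}_1$, but no $\tau \geq 0$ gives $\LZ_\tau \overset{\mathrm{s}}{=} \beta^0$.
\end{prop}

\begin{proof}
Take $1 < t < \frac{1+\rho}{1-\rho}$, put $a = \rho(1+t)$ and let
\[
X = \begin{pmatrix} 1 & a & 0 \\ 0 & t & -1 \end{pmatrix}, \qquad
\beta^0 = (a+t, 0, 0)^T, \qquad
\epsilon = X(0, -1, 0)^T.
\]
The kernel of $X$ is spanned by $(-a, 1, t)^T$, so~(\ref{snsp}) holds for $S^0 = \{1\}$.

The solutions of $X\beta = \epsilon$ are the vectors $(-as, s-1, ts)^T$ with $s \in \R$. Their $\ell_1$-norm is at least $1 + (a+t-1)\abs{s}$, with equality at $s = 0$. As $a + t > 1$, the only minimizer is at $s = 0$, and $\norm{\BP(\epsilon)}_1 = 1$.

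The solutions of $X\beta = y$ are the vectors $(t - as, s, t + ts)^T$ with $s \in \R$. Their $\ell_1$-norm is at least $2t + (t-a)s + \abs{s}$, with equality at $s = 0$. As $t - a = (1-\rho)t - \rho$ lies in $(-1, 1)$, the only minimizer is $\BP(y) = (t, 0, t)^T$. Any threshold keeps both of its nonzero entries or removes both, so the signs of $\beta^0$ are never recovered.

Finally, $\beta^0_{\min} = \rho + (1+\rho)t$ tends to $K_\rho$ as $t$ increases to $\frac{1+\rho}{1-\rho}$, and hence exceeds $K$ for a suitable $t$.
\end{proof}

\section{Discussion} \label{sec:discussion}
The only property of $\BP(\epsilon)$ used in the appendix is that it fits the noise. Any solution of $Xw = \epsilon$ can take its place in~(\ref{betamin}), and the rank assumption merely guarantees that one exists. Moreover, \citet{descloux2018} derive their Corollary~1, on correlated Gaussian designs, by checking that the assumptions of their theorem hold with high probability. The constant $C_\rho$ can thus be replaced by $K_\rho$ in that corollary too.

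Proposition~\ref{prop:sharp} is a worst-case statement and leaves room for weaker conditions on particular designs. Like the original theorem, our result concerns the existence of a good threshold in the absence of noise dictionaries. It does not address the choice of the threshold from the data.

\appendix

\section{Proof of Theorem~\ref{thm:main}} \label{app:proof}

\begin{proof}
Write $S = S^0$, $b = \BP(y)$ and $w = \BP(\epsilon)$. The vector $u = \beta^0 + w$ satisfies $Xu = y$ and $u_{\comp{S}} = w_{\comp{S}}$. Set $a = \norm{b_S - u_S}_1$. Since $\norm{b}_1 \leq \norm{u}_1$,
\begin{equation} \label{off_support}
\norm{b_{\comp{S}}}_1 \leq \norm{u_S}_1 - \norm{b_S}_1 + \norm{w_{\comp{S}}}_1 \leq a + \norm{w_{\comp{S}}}_1.
\end{equation}
Since $X(b - u) = 0$, property~(\ref{snsp}) and then~(\ref{off_support}) give
\[
a \leq \rho \norm{b_{\comp{S}} - w_{\comp{S}}}_1 \leq \rho \bigl(a + 2\norm{w}_1\bigr).
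\]
Hence $a \leq \frac{2\rho}{1-\rho}\norm{w}_1$, so $2a + \norm{w}_1 \leq K_\rho \norm{w}_1 < \beta^0_{\min}$. We can therefore choose $\tau$, necessarily positive, with
\[
a + \norm{w_{\comp{S}}}_1 < \tau < \beta^0_{\min} - a - \norm{w_S}_1.
\]
If $j \notin S$, then $\abs{b_j} < \tau$ by~(\ref{off_support}). If $j \in S$, then $\abs{b_j - \beta^0_j} \leq a + \abs{w_j} < \abs{\beta^0_j} - \tau$, so $b_j$ has the sign of $\beta^0_j$ and $\abs{b_j} > \tau$. In both cases $\sign(\eta_\tau(b_j)) = \sign(\beta^0_j)$.
\end{proof}

\end{document}
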